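# THE HIGH-FREQUENCY LIMIT OF CONVEX LEAST SQUARES MONTE CARLO ALONG ONE PATH OF A SCALAR DIFFUSION

Claude

*Autonomous unpublished manuscript*

We ask what Hinz's basis-free least squares method computes when a stopping problem with convex Lipschitz payoff is trained on one path of a smooth, non-degenerate scalar diffusion and the time step tends to zero. With exact convex projections, the backward induction converges almost surely to the solution of a random obstacle problem, whose coefficient is the local time of the path. For almost every maturity, and for every maturity in the case of a put, the limit is continuously differentiable, but its curvature, unless zero, has a support of Hausdorff dimension 1/2. For stationary diffusions with affine mean reversion and Lipschitz volatility, under an integrability condition, the limit approximates the true value and its derivative at the parametric rate in the length of the path.

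**1. Introduction.** Optimal stopping problems are commonly solved by replacing each conditional expectation in the backward induction by a regression on sampled transitions [13]. The classical convergence theory [4] keeps the exercise dates fixed and lets the sample and the regression basis grow. Learning from a single trajectory in discrete time is studied in [20] and [10], and with a convexity constraint in [16].

For convex value functions, Hinz [7] (see also [1]) dispenses with the basis and projects onto the cone of all convex functions. The control example of [7] is an American put. Its sample consists of consecutive points of *one* path, and this sample is reused at each of 80 exercise dates. What does this calculation converge to when the step size decreases? Regression bounds do not tell. The number of projections diverges, each is applied to a function fitted to the same data, and the path does not become longer. Even stability is in question.

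In this work, we answer the question for scalar diffusions, convex Lipschitz payoffs and exact projections. The induction converges to the solution of a variational inequality in an environment formed by the local time of the path (Theorem 3.1). Convexity remains a binding constraint almost everywhere: for almost every maturity, the computed delta is either constant or a devil's staircase which increases on a set of dimension 1/2 (Theorem 3.2). Nevertheless, for stationary mean-reverting dynamics satisfying an integrability condition, value and delta have local $L^2$ error of order $H^{-1/2}$, where $H$ is the length of the path (Theorem 4.1). In this last result, the step size tends to zero first.

The closest earlier work is the following. Chorowski [2] studies volatility estimation through a spline eigenproblem in which, at high frequency, the occupation density replaces the invariant density. Christensen, Dexheimer and Strauch [3] obtain the regret rate $H^{-1/2}$, and faster rates under margin conditions, for long-run average stopping, where an explicit formula is available. Mou [14], [15] uses ellipticity to analyze temporal difference and fitted $q$-learning methods for small time steps. These results allow several dimensions, but involve the approximation error and the complexity of a chosen function class. Our energy estimate uses ellipticity in the same spirit. It gives the parametric rate for a finite-horizon free boundary problem with no explicit formula, no basis and no tuning parameter. The dimension 1/2 has the same origin as in Sinai's work [19] on the Burgers equation with Brownian data, and we adapt his covering argument. We know of no earlier continuous-time limit for iterated convex regression.

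Section 2 fixes the model. Section 3 describes the limit and its shape, and Section 4 treats long paths. The three theorems are proved in Section 6.

**2. Optimal stopping along one path.** Let
$$dZ_u=b(Z_u)\,du+\sigma(Z_u)\,dW_u$$
be a non-exploding diffusion on an open interval $I$, with smooth coefficients and $\sigma>0$. The horizon is normalized to one, and $t\in[0,1]$ denotes the *time to maturity*. The payoff $g(t,z)$ is convex in $z\in\mathbb R$ and satisfies
$$|g(t,z)-g(t',z')|\le G\,(|t-t'|+|z-z'|).$$
The true value function is $U(t,z)=\sup_{\tau\le t}E_z\,g(t-\tau,Z_\tau)$.

The path is observed on $[0,H]$. Given $N\in\mathbb N$, put $t_j=j/N$, $n=\lfloor HN\rfloor$ and $z_k=Z_{k/N}$. Let $\breve Tf$ be any convex function on $\mathbb R$ which minimizes
$$\phi\mapsto\sum_{k=0}^{n-1}|f(z_{k+1})-\phi(z_k)|^2 .$$
In dimension one, [7] identifies its non-improvable projections with this exact projection, which we take as the definition. The backward induction reads
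$$v_0=g(0,\cdot),\qquad w_j=\breve Tv_j,\qquad v_{j+1}=g(t_{j+1},\cdot)\vee w_j .\tag{2.1}$$

**Example** After rescaling time, the example of [7] has $b=0$, $\sigma(z)=\varsigma z$, $N=80$, $H\approx12.5$ and
$$g(t,z)=(Ke^{-r(1-t)}-z)^+,\qquad K,r>0.\tag{2.2}$$

Let $R=(\min_{[0,H]}Z,\max_{[0,H]}Z)$ be the open range of the path and $\Lambda$ its semimartingale local time at time $H$. The occupation measure is $\mu(dx)=\Lambda(x)\sigma(x)^{-2}dx$. We use the following standard almost sure properties (see [17]):
$$Z_0,Z_H\in R,\qquad\{\Lambda>0\}=R,\qquad \Lambda\text{ is Hölder continuous of each order }\alpha<\tfrac12,\tag{2.3}$$
$$\frac1N\sum_{k<n}\delta_{z_k}\to\mu,\qquad\sum_{k<n}(z_{k+1}-z_k)^2\delta_{z_k}\to\Lambda\,dx\qquad\text{weakly as }N\to\infty.\tag{2.4}$$

**3. The high-frequency limit.** Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. Primes and dots denote derivatives in space and time. Let $\mathcal V$ be the Hilbert space of locally absolutely continuous functions on $R$ with
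$$\|\phi\|_{\mathcal V}^2=\|\phi\|^2+\mathcal D(\phi)<\infty,\qquad\mathcal D(\phi)=\int_R\Lambda\,\phi'^2\,dx .$$
Introduce the bilinear form
$$a(\phi,h)=\frac12\int_R\Lambda\,\phi'h'\,dx-\int_{Z_0}^{Z_H}\phi'h\,dx$$
and the closed convex sets
$$\mathcal K(t)=\{\phi\in\mathcal V:\ \phi\text{ is convex and }\phi\ge g(t,\cdot)\text{ on }R\}.$$
For smooth deterministic functions, $-a(\phi,h)$ equals the Itô integral $\int_0^Hh(Z)\,d\phi(Z)$. The form $a$ remains meaningful when $\phi$ and $h$ depend on the whole path. Consider the variational inequality
$$(\dot V(t),\phi-V(t))+a(V(t),\phi-V(t))\ge0\qquad\text{for all }\phi\in\mathcal K(t).\tag{3.1}$$
A *solution* is a function $V\in W^{1,2}(0,1;L^2(\mu))$, bounded in $\mathcal V$, such that $V(t)\in\mathcal K(t)$ for all $t$ and (3.1) holds for almost all $t$.

**THEOREM 3.1.** *Under the assumptions of Section 2, almost surely, (3.1) has a unique solution $V$ with $V(0)=g(0,\cdot)$, and for each compact $J\subset R$*
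$$\max_{0\le j\le N}\ \sup_{z\in J}|v_j(z)-V(t_j,z)|\to0\qquad\text{as }N\to\infty .$$

**3.1. The shape of the limit.** Formally, the operator associated with $a$ has the correct second order part $\frac12\sigma^2\phi''$, but its drift contains the distribution $\frac12\sigma^2\Lambda'/\Lambda$. This term makes the slope of $V$ oscillate, whereas convexity forces the slope to be monotone. To describe the outcome, let $\Sigma_t\subset R$ be the support of the measure $V''(t,\cdot)$.

**THEOREM 3.2.** *Under the assumptions of Section 2, almost surely, the following holds for almost every $t$.*

*(i) The derivative $V'(t,\cdot)$ is locally Hölder continuous on $R$ of each order $\alpha<1/2$.*

*(ii) For each open interval $J\subset R$, the set $\Sigma_t\cap J$ is empty or has Hausdorff dimension $1/2$.*

*If $g(t,z)=(\gamma(z)+c(t))^+$ with $\gamma$ convex and Lipschitz and $c\in C^2[0,1]$, as in (2.2), then (i) and (ii) hold for every $t\in(0,1]$.*

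**Remark** If $g(0,\cdot)$ is not affine on $R$, then $\Sigma_t\neq\emptyset$ at least for small $t$, by continuity of $V$ in $L^2(\mu)$. In the example of [7], the limiting price has zero gamma on an open set of full measure in $R$. It therefore differs from the Black–Scholes price on every interval on which the latter is strictly convex.

**4. Long paths.** A path of fixed length does not identify the drift, so consistency requires $H\to\infty$. In this section, we assume that
$$b(z)=\kappa(\theta-z)\text{ with }\kappa>0,\ \theta\in I,\quad\sigma\text{ is Lipschitz},\quad Z\text{ is stationary with density }\pi.\tag{4.1}$$
Let $\mathcal A\phi=\frac12\sigma^2\phi''+b\phi'$. We recall the standard properties of $U$. Since $e^{\kappa u}(Z_u-\theta)$ is a martingale diffusion, $U(t,\cdot)$ is convex and $G$-Lipschitz (see [8]). Further, $\dot U-\mathcal AU\ge0$ in the sense of distributions, with equality on $\{U>g\}$ (see [11]). Rescaling the horizon $t$ to one turns the coefficients into $tb$ and $\sqrt t\,\sigma$, so the Lipschitz stability of stochastic equations gives $|\dot U|\le C(1+|z|)t^{-1/2}$. As $bU'\le\mathcal AU\le\dot U$, we obtain
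$$|\mathcal AU(t,z)|\le C(1+|z|)\,t^{-1/2}.\tag{4.2}$$
Define the scale function $s(z)=\int_\theta^z(\sigma^2\pi)^{-1}dx$, which maps $I$ onto $\mathbb R$, and put
$$\rho_t=(\sigma U'(t,\cdot))^2+(\mathcal AU(t,\cdot))^2,\qquad\Gamma_H=\int_0^1\!\!\int_I\big(1+\min(|s|,H)\big)\,\rho_t\,\pi\,dz\,dt .$$

**THEOREM 4.1.** *Assume in addition (4.1), and let $V_H$ be the limit in Theorem 3.1. For each compact interval $J_0\subset I$, we have $P(J_0\subset R)\to1$ as $H\to\infty$, and*
$$\sup_{t\le1}\int_{J_0}(V_H-U)^2dz+\int_0^1\!\!\int_{J_0}(V_H'-U')^2dz\,dt=O_P(\Gamma_H/H).$$
*In particular, the rate is parametric if $\sup_H\Gamma_H<\infty$.*

To check this condition, note that $(\sigma^2\pi)'=2b\pi$. Hence $\sigma^2\pi$ decreases away from $\theta$. If $\bar\pi(x)$ is the stationary mass beyond $x$, as seen from $\theta$, it follows that
$$|s(x)|\,\sigma^2(x)\pi(x)\le|x-\theta|,\qquad s'(x)\bar\pi(x)\le\frac1{2\kappa|x-\theta|},\qquad|s(x)|\,\bar\pi(x)\le\frac1{2\kappa}.\tag{4.3}$$
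Moreover, (4.2) gives $\rho_t\le(\sigma U')^2+C(1+|z|)t^{-1/2}(\sigma^2U''+|bU'|)$, and $\int U''dz\le2G$.

**Example** If $I$ is bounded, then $\int|s|\pi=\int s'\bar\pi$ is finite by (4.3), and $\Gamma_H$ is bounded for every admissible payoff. This includes $I=(0,1)$ and $\sigma(z)=\varsigma z(1-z)$, the filter of a partially observed two-state chain.

**Example** Add mean reversion to the example of [7], so that $I=(0,\infty)$, $\sigma(z)=\varsigma z$ and $g$ is the put (2.2). The region $z\le2\theta$ is treated as before. For $z>2\theta$, (4.3) bounds the integrand of $\Gamma_H$ by $Ct^{-1/2}(z|U'|+z^2U'')$. Now $Z_u\ge Z_0Y_u$ with $Y_u=\exp(\varsigma W_u-(\kappa+\varsigma^2/2)u)$. Thus $U$, and by convexity $U'$, decays faster than any power, uniformly in $t$. Again $\Gamma_H$ is bounded.

**Remark** In the second example, no estimator has error $o_P(H^{-1/2})$ locally uniformly in $\theta$. Indeed, lower $\theta$ by $\varepsilon=H^{-1/2}$. The stationary laws are inverse gamma, and by Girsanov's theorem the two path laws have bounded relative entropy. For a fixed starting point, $Z_u$ decreases by $\varepsilon\kappa Y_u\int_0^uY^{-1}$. Using the original optimal stopping time in the new model shows that $U(1,z)$ increases by at least $c(z)\varepsilon$, with $c(z)>0$ for $z>K$. Le Cam's two-point argument now applies on any interval above $K$.

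**5. Conclusion.** For scalar diffusions, convexity alone suffices to stabilize an unbounded number of regressions on one path. The resulting value function has a singular second derivative, and yet it attains the parametric rate in the stationary examples above. We have not quantified how fast $N$ must grow with $H$. Our proofs use local time, and they do not address higher dimensions.

**6. Appendix: Proofs.** In Sections 6.1–6.3, we fix a path satisfying (2.3) and (2.4), and constants may depend on it. Since $\Lambda$ is bounded below between $Z_0$ and $Z_H$, the second term of $a(\phi,h)$ is at most $C\mathcal D(\phi)^{1/2}\|h\|$ in absolute value. Hence $a$ is bounded on $\mathcal V$, and for some $\omega>0$
$$a(\phi,\phi)=\tfrac12\big(\mathcal D(\phi)-\phi(Z_H)^2+\phi(Z_0)^2\big)\ge\tfrac14\|\phi\|_{\mathcal V}^2-\omega\|\phi\|^2.\tag{6.1}$$
Point evaluations are continuous on $\mathcal V$, so $a(\phi,\phi)$ is weakly lower semicontinuous.

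**6.1. Existence.** We use the usual implicit discretization.

**LEMMA 6.1.** *For each $V_0\in\mathcal K(0)$, (3.1) has a solution with $V(0)=V_0$.*

*Proof.* For small $\eta=1/m$, the Lions–Stampacchia theorem [12] on coercive forms and (6.1) provide $V_i\in\mathcal K(i\eta)$ such that, with $\partial V_i=(V_i-V_{i-1})/\eta$,
$$(\partial V_i,\phi-V_i)+a(V_i,\phi-V_i)\ge0\qquad\text{for all }\phi\in\mathcal K(i\eta).$$
The choice $\phi=V_{i-1}+G\eta$ yields
$$\tfrac12\|\partial V_i\|^2+\frac{\mathcal D(V_i)-\mathcal D(V_{i-1})}{4\eta}\le C(1+\mathcal D(V_i)).$$
By Gronwall's lemma, $\eta\sum_i\|\partial V_i\|^2$ and $\max_i\|V_i\|_{\mathcal V}$ are bounded. Along a subsequence, the linear interpolants converge weakly in $W^{1,2}(0,1;L^2(\mu))$ to some $V$. For each $t$, it follows that $V_{\lceil mt\rceil}\to V(t)$ weakly in $\mathcal V$, so $V(t)\in\mathcal K(t)$.

Take $\phi(\cdot)\in L^2(0,1;\mathcal V)$ with $\phi(t)\in\mathcal K(t)$, test with $\phi(t)+G\eta$ and integrate. Since $\eta\sum_i(\partial V_i,V_i)\ge\frac12(\|V_m\|^2-\|V_0\|^2)$, lower semicontinuity gives (3.1) integrated over $[0,1]$.

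Finally, let $t_*$ be a Lebesgue point of $\dot V$ in $L^2(\mu)$ and of $V$ in $\mathcal V$, and let $\phi\in\mathcal K(t_*)$. Choose $\phi(t)=\phi+G\varepsilon$ on $[t_*,t_*+\varepsilon]$ and $\phi(t)=V(t)$ elsewhere. Dividing by $\varepsilon\to0$ gives (3.1) at $t_*$. □

**6.2. Convergence.** Let $\|\phi\|_N^2=N^{-1}\sum_{k<n}\phi(z_k)^2$, with scalar product $(\cdot,\cdot)_N$, and let $S\phi$ be the vector $(\phi(z_{k+1}))_{k<n}$. If $h$ is convex and $h\ge g(t_{j+1},\cdot)$ on $\bar R$, then (2.1) and the projection property give
$$\|v_{j+1}-h\|_N^2\le\|w_j-h\|_N^2\le\|Sv_j-h\|_N^2-\|Sv_j-w_j\|_N^2.\tag{6.2}$$

**LEMMA 6.2.** *For each compact interval $J\subset R$, all large $N$ and all convex $\phi$, we have $\sup_J(|\phi|+|\phi'|)\le C_J\|\phi\|_N$. Moreover, $\|v_j\|_N$ and $\|w_j\|_N$ are bounded uniformly in $j$ and large $N$.*

*Proof.* Choose four separated intervals in $R$, two on each side of $J$. By (2.4), each contains a sample point at which $|\phi|\le C\|\phi\|_N$. Convexity gives the first claim. For a constant $h\ge\sup_{[0,1]\times R}g$, it follows that
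$$\|Sv_j-h\|_N^2\le\|v_j-h\|_N^2+N^{-1}(v_j(z_n)-h)^2\le(1+C/N)\|v_j-h\|_N^2 .$$
Together with (6.2), this gives the second claim. □

Consequently, a sequence of convex $\phi_N$ with bounded $\|\phi_N\|_N$ has a subsequence converging locally uniformly on $R$ to a convex $\phi$. Along it, $\|\phi-h\|\le\liminf\|\phi_N-h\|_N$ and $(\phi_N,h)_N\to(\phi,h)$ for $h\in C(\bar R)$. This follows from (2.4), with the Cauchy–Schwarz inequality near the ends of $R$.

We need a discrete calculus in the manner of Föllmer [6]. Put $\delta_k\phi=\phi(z_{k+1})-\phi(z_k)$ and
$$Q_N(f,f^*)=\sum_{k<n}\int_{z_k}^{z_{k+1}}\!\!\int_{z_k}^xf(y)f^*(x)\,dy\,dx .$$
This form is non-negative on non-negative arguments, and
$$\sum_k\phi(z_k)\delta_k\psi=\int_{z_0}^{z_n}\!\phi\psi'-Q_N(\phi',\psi'),\qquad\sum_k\phi(z_{k+1})\delta_k\psi=\int_{z_0}^{z_n}\!\phi\psi'+Q_N(\psi',\phi').\tag{6.3}$$
Suppose that $f_N,f_N^*$ are uniformly bounded and that, for all but countably many $x$, $x_N\to x$ implies $f_N(x_N)\to f(x)$ and $f_N^*(x_N)\to f^*(x)$. Then
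$$Q_N(f_N,f_N^*)\to\tfrac12\int\Lambda ff^*dx.\tag{6.4}$$
Indeed, the $k$-th term is $\frac12(z_{k+1}-z_k)^2$ times an average of $f_N(y)f_N^*(x)$ over points close to $z_k$, so (2.4) and the extended continuous mapping theorem apply. On compact subsets of $R$, the right derivatives of convergent convex functions satisfy this hypothesis.

The next lemma is the main step. Its difficulty is that slopes are not controlled near the ends of $R$.

**LEMMA 6.3.** *Let $v^N,w^N$ be convex, with bounded norms $\|\cdot\|_N$, and let $v^N\to v$ locally uniformly on $R$. Let $h^N\to h$ be convex with a common Lipschitz constant. Put*
$$X_N=N\big(\|Sv^N-h^N\|_N^2-\|Sv^N-w^N\|_N^2-\|v^N-h^N\|_N^2\big).$$
*Then $\limsup X_N\le-2a(v,v-h)$ if $v\in\mathcal V$, and $X_N\to-\infty$ otherwise.*

*Proof.* Let $D_N=N\|Sv^N-w^N\|_N^2$. Passing to subsequences, assume that $D_N\to D\in[0,\infty]$ and $w^N\to w$. Expanding the squares and using (6.3), we find
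$$X_N=2\int_{z_0}^{z_n}(v^N)'(v^N-h^N)\,dx+2Q_N\big((h^N)',(v^N)'\big)-D_N.\tag{6.5}$$

Let $J=[x_-,x_+]\subset R$ contain $Z_0,Z_H$ in its interior, and put $\psi(x)=(x-x_+)^+$. Let $q_N$ be the sum of $(z_{k+1}-z_k)^2$ over the steps which meet $(x_+,\infty)$, so that $\limsup q_N\le\int_{x_+}^\infty\Lambda$. For large $N$, $\psi'$ vanishes between $z_0$ and $z_n$. Hence (6.3) gives
$$Q_N(\psi',(v^N)')+Q_N((w^N)',\psi')=\sum_k\big(v^N(z_{k+1})-w^N(z_k)\big)\delta_k\psi\le\sqrt{D_Nq_N}.$$
To the right of $Z_0$, the slopes of $v^N$ and $w^N$ are at least $-A$, with $A$ independent of $N$ and $J$, by convexity and Lemma 6.2. Thus $Q_N((w^N)',\psi')\ge-Aq_N/2$, and $|(v^N)'|\le(v^N)'+2A$ on the steps concerned. Therefore
$$\big|Q_N\big((h^N)'\psi',(v^N)'\big)\big|\le C\,Q_N\big(\psi',|(v^N)'|\big)\le C\big(\sqrt{D_Nq_N}+q_N\big),\tag{6.6}$$
with $C$ independent of $J$. Reflection gives the same bound to the left of $J$. The remaining part of $Q_N((h^N)',(v^N)')$ converges to $\frac12\int_J\Lambda h'v'$ by (6.4). If $D=\infty$, we conclude that $X_N\to-\infty$.

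Suppose that $D<\infty$. Then $\|Sv^N-w^N\|_N\to0$, which forces $w=v$. Put $y^N=v^N-w^N$. For smooth $\chi$ with compact support in $R$ and $0\le\chi\le1$,
$$D_N\ge\sum_k\chi(z_k)(\delta_kv^N)^2+2\sum_k(\chi y^N)(z_k)\,\delta_kv^N .$$
The first sum tends to $\int\chi\Lambda v'^2$, as in (6.4). The second tends to zero by (6.3) and (6.4), because the convex functions $v^N$ and $w^N$ have the same limit. Hence $\mathcal D(v)\le D$ and $v\in\mathcal V$. Letting $J\uparrow R$ in (6.6) shows that $2Q_N((h^N)',(v^N)')\to\int\Lambda h'v'$. The assertion now follows from (6.5). □

*Proof of Theorem 3.1.* Let $V$ be any solution with $V(0)=g(0,\cdot)$. Call $h$ *simple* if $h(t)\in\mathcal K(t)$ for all $t$ and $h$ interpolates linearly in time between finitely many Lipschitz convex functions.

Simple functions approximate $V$ in $W^{1,2}(0,1;L^2(\mu))\cap L^2(0,1;\mathcal V)$. To see this, extend $V$ constantly beyond $[0,1]$, mollify in time and interpolate on a fine grid. In both steps, adding a small constant restores the constraint $h\ge g$. Then truncate the slopes of each node function at $\pm A$, keeping its value at $Z_0$. For large $A\ge G$, this preserves convexity and the constraint. The truncations converge in $\mathcal V$ as $A\to\infty$, by dominated convergence.

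Fix a simple $h$ and put $d=h-V$. For almost every $t$, every $v\in\mathcal K(t)$ and $e=v-h(t)$, (3.1) and (6.1) give
$$\begin{aligned}-(\dot h,e)-a(v,e)-\omega\|e\|^2&\le(\dot V,d)+a(V,d)-(\dot d,e)-a(d,e)-\tfrac14\|e\|_{\mathcal V}^2\\&\le C(\|\dot V\|+\|V\|_{\mathcal V})\|d\|_{\mathcal V}+C(\|\dot d\|+\|d\|_{\mathcal V})^2=:\beta(t).\end{aligned}\tag{6.7}$$
Let $y_j=\|v_j-h(t_j)\|_N^2$, and define $\Upsilon_N(t)=N(y_{j+1}-y_j)-2\omega y_j$ on $[t_j,t_{j+1})$. By (6.2),
$$\Upsilon_N(t)\le X_N-2N\big(v_j-h(t_j),\,h(t_{j+1})-h(t_j)\big)_N-2\omega y_j+O(1/N),$$
where $X_N$ is formed from $v_j$, $w_j$ and $h(t_{j+1})$.

Apply Lemmas 6.2 and 6.3 along subsequences. With arbitrary indices $j=j(N)$, they show that $\Upsilon_N$ is bounded above, uniformly in $t$ and large $N$. For fixed $t$, each limit point of $v_j$ is convex and dominates $g(t,\cdot)$. So they also show, with (6.7), that $\limsup\Upsilon_N(t)\le2\beta(t)$ for almost all $t$. The lemmas of Gronwall and Fatou yield
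$$\limsup_N\max_jy_j\le e^{2\omega}\Big(\|d(0)\|^2+2\int_0^1\beta\,dt\Big).$$
The right-hand side tends to zero as $h\to V$. Thus, if $t_{j(N)}\to t$, each locally uniform limit point of $v_{j(N)}$ equals $V(t)$. Convexity and continuity in $L^2(\mu)$ also give $V(t_{j(N)})\to V(t)$ locally uniformly. This proves the convergence. Since $V$ was an arbitrary solution, it proves uniqueness as well. □

**6.3. The devil's staircase.** For a continuous function $f$, let $\mathcal E(f)$ be the set of points $x$ such that, for one of the two signs and some $C$,
$$\pm\int_x^y(f(u)-f(x))\,du\le C|y-x|^{7/4}\qquad\text{for all }y\text{ near }x.\tag{6.8}$$
We use the following estimate of Sinai [18], refined in [9]. For a standard Brownian motion $B$ and fixed $c>0$,
$$P\Big(\int_0^yB_u\,du\le c(1+y)\text{ for all }0\le y\le M\Big)=O(M^{-1/4}).\tag{6.9}$$

**LEMMA 6.4.** *Almost surely, $\dim(\mathcal E(\Lambda)\cap R)\le1/2$.*

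*Proof.* We first treat $\mathcal E(B)$. Fix $\alpha<1/2$. By countable unions, we may fix the sign, the constant $C$ and the radius $r_0$ of the neighborhood in (6.8). We may also restrict $x$ to a compact subinterval of $(r_0,\infty)$, and assume that $C$ bounds the $\alpha$-Hölder constant of $B$ around this interval.

Cover the interval by $O(1/\varepsilon)$ intervals of radius $\varepsilon$, and put $\eta=\varepsilon^{2\alpha}$. If the interval centered at $x_0$ contains a point satisfying (6.8), then
$$\pm\int_{x_0}^y(B_u-B_{x_0})\,du\le C'\big(|y-x_0|^{7/4}+\eta^{3/2}+\eta^{1/2}|y-x_0|\big)\quad\text{for }|y-x_0|\le r_0/2 .$$
The conditions on the two sides of $x_0$ are independent. Without the first term on the right, each has probability $O(\eta^{1/4})$, by (6.9) and scaling. That term corresponds to a shift of $B$ by a multiple of $u^{3/4}$, whose derivative is square integrable. By the Cameron–Martin theorem and Hölder's inequality, each side therefore has probability $O((\eta^{1/4})^{2\alpha})$. The expected number of such intervals is $O(\varepsilon^{2\alpha^2-1})$. Letting $\alpha\uparrow1/2$ gives $\dim\mathcal E(B)\le1/2$.

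Now let $s$ be a scale function. Write $s(Z)$ as a time-changed Brownian motion $B$, and let $u_H$ be the Brownian time corresponding to $H$. The Brownian local time $\ell$ satisfies $\ell_{u_H}(s(x))=s'(x)\Lambda(x)$. Put $\zeta=\ell_{u_H}^{1/2}$. Since $\zeta$ is locally $3/8$-Hölder on $s(R)$, Taylor's formula gives, with some $c_x>0$,
$$\int_x^y(\Lambda-\Lambda(x))=c_x\int_{s(x)}^{s(y)}\big(\zeta-\zeta(s(x))\big)+O(|y-x|^{7/4}).$$
It therefore suffices to bound the dimension of $\mathcal E(\zeta)\cap s(R)$.

Take rationals $c_1<c_2<c_3$ in $s(R)$ with $c_3<B_{u_H}$. Between its last visit to $c_2$ before $u_H$ and the time $u_H$, the path crosses $c_3$ and accumulates local time there. So for some positive rational $l$, the time $\tau$ at which the local time at $c_3$ exceeds $l$ falls in this period. Then $\ell_{u_H}=\ell_\tau$ on $[c_1,c_2]$, and $\ell_\tau>0$ on $[c_1,c_3]$.

For fixed $c_3$ and $l$, the Ray–Knight theorems [17, Ch. XI] state that, given $B_0$, the process $y\mapsto\ell_\tau(c_3-y)$ is a squared Bessel process started at $l$. Its dimension is two while $c_3-y>B_0$ and zero afterwards. Until it falls to a given positive level, its square root is a Brownian motion with bounded drift. By Girsanov's theorem, the bound for $\mathcal E(B)$ transfers to $\mathcal E(\zeta)\cap(c_1,c_2)$. There are countably many choices of $c_1,c_2,c_3,l$, and levels above $B_{u_H}$ are treated symmetrically. □

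**LEMMA 6.5.** *Suppose that the conclusion of Lemma 6.4 holds. Let $v\in\mathcal K(t)$ and $f\in L^2(\mu)$ satisfy*
$$(f,\phi-v)+a(v,\phi-v)\ge0\qquad\text{for all }\phi\in\mathcal K(t).\tag{6.10}$$
*Then $v$ has properties (i) and (ii) of Theorem 3.2.*

*Proof.* Put $p=v'$ and
$$q=f\Lambda\sigma^{-2}-(1_{\{x<Z_H\}}-1_{\{x<Z_0\}})\,p\in L^2_{\rm loc}(R).$$
Let $F$ be a primitive of $2q$. If $h\ge0$ has compact support in $R$ and $v+h$ is convex, then (6.10) gives
$$\int(\Lambda p-F)\,h'\,dx\ge0.\tag{6.11}$$

First take $v+h=v\vee l$, the modification used in [7], where $l$ is the chord of $v$ over $[x,y]$. Its slope $\bar p$ is the mean of $p$ on $[x,y]$. Locally uniformly in $R$,
$$\int_x^y\Lambda(p-\bar p)^2\le\int_x^y(F-\Lambda\bar p)(p-\bar p)\le C|y-x|^\alpha\int_x^y|p-\bar p|,$$
because $F-\Lambda\bar p$ is $\alpha$-Hölder and $p-\bar p$ has mean zero. The root mean square of $p-\bar p$ is therefore $O(|y-x|^\alpha)$. As $p$ is monotone, so is its increment over the middle third of $[x,y]$. This proves (i). The mass distribution principle, applied to $dp$, gives the lower bound in (ii).

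Next, let $x$ lie in the support of $dp$, and let $y_-<x<y_+$ in $R$. Let $\nu$ be the restriction of $dp$ to a small neighborhood of $x$. Let $\nu^*$ be the measure on $\{y_-,y_+\}$ with the same mass and barycenter. The function $h$ with $h''=\nu^*-\nu$ which vanishes outside $[y_-,y_+]$ is admissible in (6.11). For a primitive $\Phi\in C^1$ of $\Lambda p-F$, we obtain $\int\Phi\,d\nu^*\le\int\Phi\,d\nu$.

Shrinking the neighborhood shows that $\Phi(x)$ lies above the chord of $\Phi$ over $[y_-,y_+]$. Letting one endpoint tend to $x$ gives $\Phi(y)\le\Phi(x)+\Phi'(x)(y-x)$ for all $y\in R$. Since $\int_x^y\Lambda\,(p-p(x))\ge0$, we conclude that
$$p(x)\int_x^y(\Lambda-\Lambda(x))\le\int_x^y(F-F(x)).\tag{6.12}$$

As $q^2$ is locally integrable, we have $\int_{x-\varepsilon}^{x+\varepsilon}q^2=o(\varepsilon^{1/2})$ outside a set of zero $\frac12$-dimensional Hausdorff measure [5, §2.4.3]. At such points, the right-hand side of (6.12) is $O(|y-x|^{7/4})$ by the Cauchy–Schwarz inequality. Hence $x\in\mathcal E(\Lambda)$ unless $p(x)=0$, which holds for at most two points of the support. Lemma 6.4 gives the upper bound in (ii). □

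*Proof of Theorem 3.2.* For almost every $t$, apply Lemma 6.5 with $f=\dot V(t)$.

Now let $g=(\gamma+c)^+$. By Lemma 6.1, there is a solution $V^0$ for the obstacle $\gamma+c$ with initial value $g(0,\cdot)$. Testing with $V^0\vee0$ shows that its negative part $y$ satisfies $\frac12\frac d{dt}\|y\|^2+a(y,y)\le0$. Thus $y=0$, and $V^0=V$ by uniqueness.

Consequently, $\tilde V=V-c$ solves an inequality of the form (3.1) on a *fixed* convex set, with $\dot{\tilde V}+\dot c$ in place of $\dot V$. Comparing two times, we find for $d(t)=\tilde V(t+\varepsilon)-\tilde V(t)$ that
$$\tfrac12\tfrac d{dt}\|d\|^2\le\omega\|d\|^2+C\varepsilon\|d\| .$$
Start from an arbitrarily small time at which $V$ is differentiable. It follows that $\|\dot V\|$ is locally bounded on $(0,1]$.

Given $t\in(0,1]$, choose times $t^{(i)}\to t$ at which (3.1) holds, such that $\dot V(t^{(i)})$ converges weakly to some $f$. Then $V(t^{(i)})\to V(t)$ strongly in $L^2(\mu)$ and weakly in $\mathcal V$. Testing with $\phi+G|t^{(i)}-t|$ and passing to the limit gives (6.10) for $v=V(t)$. □

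**6.4. The parametric rate.** We assume (4.1). Constants are now deterministic and independent of $H$. Fix $0<\delta<1/64$ and put $J=\{|s|\le\delta H\}$. This interval contains any given compact subset of $I$ for large $H$.

**LEMMA 6.6.** *With probability at least $1-64\delta-o(1)$, we have $Z_0,Z_H\in J$ and $s'\Lambda\ge H/4$ on $J$. On this event, for large $H$ and all $e\in\mathcal V$,*
$$e(\theta)^2\le\frac CH\|e\|_{\mathcal V}^2,\qquad\sup_Je^2\le\tfrac12\|e\|_{\mathcal V}^2,\qquad a(e,e)\ge\tfrac14\|e\|_{\mathcal V}^2-\tfrac12\|e\|^2.\tag{6.13}$$

*Proof.* Stationarity gives $P(Z_0,Z_H\in J)\to1$. In the notation of Lemma 6.4, the ergodic theorem gives $\ell_{u_H}(0)/H\to1$. So, with probability tending to one, $\ell_{u_H}$ dominates the local time accumulated between the first visit to zero and the time at which the local time at zero exceeds $H/2$.

By the Ray–Knight theorem, this profile is a squared Bessel process of dimension zero on each side of zero. It is a martingale started at $H/2$, with variance $2\delta H^2$ at distance $\delta H$. By Doob's inequality, it falls below $H/4$ within this distance with probability at most $32\delta$ on each side.

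The first bound in (6.13) is the Sobolev inequality on a fixed neighborhood of $\theta$. For $x\in J$,
$$(e(x)-e(\theta))^2\le\mathcal D(e)\Big|\int_\theta^x\Lambda^{-1}\Big|\le4\delta\,\mathcal D(e),$$
which gives the second bound. The third follows from the identity in (6.1). □

*Proof of Theorem 4.1.* Work on the event of Lemma 6.6. Put $e=V_H-U$ and
$$\mathcal N_t(f)=\int_{Z_0}^{Z_H}fU'\,dx-\frac12\int\Lambda U'\,df-\int f\,\mathcal AU\,d\mu .$$
Test (3.1) with $U(t)\in\mathcal K(t)$. For almost every $t$,
$$\tfrac12\tfrac d{dt}\|e\|^2+a(e,e)\le-(\dot U-\mathcal AU,e)+\mathcal N_t(e)\le\mathcal N_t(e).\tag{6.14}$$
The last step holds because $\dot U-\mathcal AU$ is non-negative and vanishes off $\{U=g\}$, where $e\ge0$.

Let $\chi_x(z)=1_{\{z>x\}}-1_{\{\theta>x\}}$. For the deterministic functions $f=1$ and $f=\chi_x$, the Itô–Tanaka formula gives $\mathcal N_t(f)=\int_0^H(f\sigma U')(Z_u)\,dW_u$. Hence
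$$E\,\mathcal N_t(f)^2\le H\int f^2\rho_t\,\pi\,dz.\tag{6.15}$$

Split $e=e_0+e_1$, where $e_0=e(\theta)+\int_Je'(x)\chi_x\,dx$. Thus $e_0$ agrees with $e$ on $J$ and is constant on each side of $J$. By Fubini's theorem, the Cauchy–Schwarz inequality and Lemma 6.6,
$$|\mathcal N_t(e_0)|\le|e(\theta)|\,|\mathcal N_t(1)|+\mathcal D(e)^{1/2}\Big(\frac4H\int_J\mathcal N_t(\chi_x)^2s'(x)\,dx\Big)^{1/2}.$$
Since $e_1$ vanishes on $J$, which contains $Z_0$ and $Z_H$,
$$|\mathcal N_t(e_1)|\le\Big(\tfrac12\mathcal D(e)^{1/2}+\|e\|+\mu(J^c)^{1/2}\sup_J|e|\Big)\Big(\int_{J^c}\rho_t\,d\mu\Big)^{1/2}.$$
With (6.13), this yields $|\mathcal N_t(e)|\le C\|e\|_{\mathcal V}\,\Theta_t^{1/2}$, where
$$\Theta_t=\frac{\mathcal N_t(1)^2}H+\frac1H\int_J\mathcal N_t(\chi_x)^2s'(x)\,dx+(1+\mu(J^c))\int_{J^c}\rho_t\,d\mu .$$
As $e(0)=0$, (6.13), (6.14) and Gronwall's lemma give
$$\sup_t\|e\|^2+\int_0^1\|e\|_{\mathcal V}^2\,dt\le C\int_0^1\Theta_t\,dt.\tag{6.16}$$

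It remains to estimate the right-hand side. We have $\int_J\chi_x(z)^2s'(x)\,dx=\min(|s(z)|,\delta H)$. By (6.15), the time integrals of the first two terms of $\Theta_t$ therefore have total expectation at most $\Gamma_H$. By stationarity and (4.3),
$$E\int_0^1\!\!\int_{J^c}\rho_t\,d\mu\,dt=H\int_0^1\!\!\int_{\{|s|>\delta H\}}\rho_t\,\pi\,dz\,dt\le\frac{\Gamma_H}\delta,\qquad E\,\mu(J^c)\le\frac1{\kappa\delta}.$$
Markov's inequality shows that $\int_0^1\Theta_t\,dt=O_P(\Gamma_H)$. On $J_0$, both $\Lambda$ and the density of $\mu$ are at least $cH$, by Lemma 6.6. Dividing (6.16) by $H$ proves the theorem, since $\delta$ can be chosen arbitrarily small. □
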